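\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A Short Proof for Task Allocation on Networks\\ with Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of a single task on a social network, where workers learn of the task by invitation and the quality of their work is random. Zhang, Zhang and Zhao proved that their PEV-based Diffusion Mechanism is individually rational, incentive compatible and weakly budget balanced, given the option of leaving the task undone at zero welfare. Their proof sorts the workers by their positions in a sequence of critical agents and follows how a misreport changes this sequence. In this paper, we give a shorter, self-contained proof of the same theorem. It rests on a min--max formula for the price at which a worker passes the task on. The formula does not involve the sequence, and it shows at once that invitations can only raise the price. The proof covers every finite network and every tie-breaking rule.
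\end{abstract}

\section{Introduction}
A requester who looks for a worker through a social network faces two difficulties. The workers she knows may hide their neighbours, who are their competitors. They may also exaggerate the quality of the work they can deliver. Zhang, Zhang and Zhao~\cite{zzz22,zzz23} resolve both with the \emph{PEV-based Diffusion Mechanism}, where PEV stands for post execution verification. Their main theorem~\cite[Theorem~2]{zzz22} says that the mechanism is individually rational, incentive compatible and weakly budget balanced, provided that the task may be left undone at zero welfare.

More precisely, the mechanism lists the agents who lie on every path to the best worker and moves the task along this \emph{critical sequence}. The reward of an agent depends on her successor in the sequence. What makes the analysis long is that a misreport can change the best worker, the sequence and the successor all at once. The proof of incentive compatibility in~\cite{zzz22} therefore has four cases for the truthful position of an agent, and it splits two of them into seven subcases for her position after the misreport.

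We avoid this by describing the reward without the successor. Delete one agent whose removal leaves agent $i$ reachable, and look at the best reachable worker other than $i$. Let $b_i$ be the value of this worker under the worst such deletion. Which deletions are allowed does not depend on the report of $i$, so $b_i$ can only grow when she invites more neighbours. One short lemma shows that $b_i$ is the price she receives whenever she passes the task on.

To sum up, let $v_i$ be the expected quality of agent $i$ minus her cost, and let $w_i$ be the best value available without her. Either the other reports already fix her utility at zero, or she is choosing among the three utilities
\[
0,\qquad v_i-w_i,\qquad b_i-w_i .
\]
A truthful report makes $b_i$ as large as possible and gives her the largest of the three. This proves individual rationality and incentive compatibility together, and we never compare the sequence before a misreport with the sequence after it.

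\subsection{Related Work}
The mechanism of~\cite{zzz22} combines payment after verification~\cite{porter08} with the Information Diffusion Mechanism (IDM) of Li et al.~\cite{li17}. The original proof for IDM divides the buyers into four classes, and then treats bids in four cases and invitations in three. The shortest earlier argument we know is the one for the class of critical diffusion mechanisms~\cite[Theorem~1]{li19}. It also distinguishes four roles, and it relies on a ``diffusion monotonicity'' condition that is part of the definition of the class. IDM is stated there to be a member, but the condition is not checked for it. This check is exactly where one has to follow the changing successor. Our formula makes both the check and the analysis by truthful role unnecessary.

Li, Hao and Zhao~\cite{li20} characterize incentive compatible diffusion auctions by critical bids and monotone payments. The shape of the three utilities above agrees with their Theorem~4. They remark, without proof, that IDM meets their monotonicity requirement. In their language, we give an explicit expression, $\max\{w_i,b_i\}$, for the critical bid of an agent who is able to win. We do not use their characterization.

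Several ingredients of our proof are borrowed. Reading IDM as a chain of resales goes back to~\cite{li17} and is explicit in Chen et al.~\cite{chen22}, who also let the last selling price be the highest bid. Our blocked agents play the role of the ``unlucky buyers'' of~\cite{li17}. Critical agents are dominators in the sense of~\cite{lt79}, and Lemma~\ref{lem:order} is a standard fact about them. Showing that a truthful agent gets the best entry of a menu is the classical taxation principle (see~\cite{hammond79}). Our contribution is the formula~\eqref{eq:b} with Lemma~\ref{lem:price}, which we have not found in the literature, and the resulting proof.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:mechanism} states the mechanism and proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}
We use the model of~\cite{zzz22}. There is a requester $s$ with one task and a neighbour set $r_s$, and there is a finite set $N$ of agents. The private type of agent $i$ is $\theta_i=(f_i,c_i,r_i)$. Here $f_i$ is the distribution, with finite mean, of the quality $Q_i\in Q\subseteq\mathbb{R}_{\ge0}$ that she would deliver, $c_i\ge0$ is her cost, and $r_i$ is her neighbour set. She reports $\theta_i'=(f_i',c_i',r_i')$, where $r_i'\subseteq r_i$ is the set she invites. Her \emph{true value} and her \emph{reported value} are
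\[
v_i=\mathbb{E}_{f_i}[Q_i]-c_i,\qquad v_i'=\mathbb{E}_{f_i'}[Q_i]-c_i' .
\]
A report profile $\theta'$ defines a directed graph with edges from $s$ to $r_s$ and from each agent $i$ to $r_i'$. The agents reachable from $s$ are the \emph{participants}.

A mechanism selects at most one participant, observes the quality $q$ drawn from her true distribution, and gives a payoff $p_i$ to each participant. The selected agent has utility $p_i-c_i$, any other participant has utility $p_i$, and a non-participant has utility $0$. The requester has utility $q-\sum_ip_i$. Write $U_i(\theta_i',\theta_{-i}')$ for the expected utility of agent $i$.

\begin{definition}[Incentive Compatibility]
A mechanism is \textbf{incentive compatible} (IC) if $U_i(\theta_i,\theta_{-i}')\ge U_i(\theta_i',\theta_{-i}')$ for all $i$, $\theta_i$, $\theta_i'$ and $\theta_{-i}'$.
\end{definition}

\begin{definition}[Individual Rationality]
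A mechanism is \textbf{individually rational} (IR) if $U_i(\theta_i,\theta_{-i}')\ge0$ for all $i$, $\theta_i$ and $\theta_{-i}'$.
\end{definition}

\begin{definition}[Weak Budget Balance]
A mechanism is \textbf{weakly budget balanced} (WBB) if the requester's expected utility is non-negative under every report profile.
\end{definition}

The option of leaving the task undone is represented by a dummy agent $d\notin N$. She is a neighbour of $s$, has $v_d'=0$, invites nobody and is never paid.\footnote{The dummy is introduced in footnote~1 of~\cite{zzz22} to keep welfare non-negative, which the proof of WBB there uses. She cannot be dropped: if the only agents were two neighbours of $s$ with values $5$ and $-1$, the requester would get $-1$.}

\section{The Mechanism}\label{sec:mechanism}
We first state the mechanism in its usual form, along the critical sequence. We then express its prices without the sequence and prove the theorem.

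\subsection{With the Critical Sequence}
Let $\bot$ be a symbol that lies on no path, so that deleting $\bot$ deletes nobody. Given $\theta'$ and $z\in N\cup\{\bot\}$, put
\[
R_z=\{a\in N\cup\{d\} : \text{some path from $s$ to $a$ avoids $z$}\},
\qquad
w_z=\max_{a\in R_z}v_a' .
\]
Thus $w_z$ is the best reported welfare without $z$. Since $d\in R_z$, we have $w_z\ge0$.

\begin{definition}
An agent $z\in N$ is \textbf{critical} for a participant $j$ if $j\notin R_z$. The \textbf{critical sequence} of $j$ lists these agents in the order in which a simple path from $s$ to $j$ meets them. It ends with $j$ herself.
\end{definition}

The order does not depend on the path (see Appendix~\ref{app:order}). In this notation, the mechanism of~\cite{zzz22} reads as follows.\footnote{Step~1 is printed in~\cite{zzz22} as a maximum over $N$, but critical agents are defined only for participants, so we maximize over them. As in the proofs there, $w_z$ is the maximum welfare even when several agents attain it.}

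\begin{framed}
\noindent\textbf{PEV-based Diffusion Mechanism}

\smallskip
\noindent\textsc{Input}: a report profile $\theta'$.
\begin{enumerate}
\item Choose $j\in R_\bot$ with the largest reported value, breaking ties in any way. If $j=d$, put $m=0$ and stop, with no allocation and no payoffs.
\item Let $(i_1,\dots,i_m)$ be the critical sequence of $j$, and put $i_{m+1}=\bot$.
\item Let $t$ be the least $k$ with $v_{i_k}'=w_{i_{k+1}}$. Agent $i_t$ performs the task and delivers quality $q$.
\item Pay $q-w_{i_t}$ to $i_t$, pay $w_{i_{k+1}}-w_{i_k}$ to $i_k$ for each $k<t$, and pay $0$ to everyone else.
\end{enumerate}
\noindent\textsc{Output}: the selected agent and the payoffs.
\end{framed}

The test in Step~3 always holds for $k=m$, so $j$ is selected when no earlier agent is. We call $(i_1,\dots,i_m)$ the \emph{main sequence}; it is empty if $j=d$. Intuitively, agent $i_k$ buys the right to the task at price $w_{i_k}$, and then either performs the task or resells the right at price $w_{i_{k+1}}$.

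\begin{example}\label{ex}
Consider the network with links $s$--$1$, $s$--$2$, $1$--$3$, $1$--$4$, $3$--$5$ and $4$--$5$, and values $(v_1,\dots,v_5)=(2,1,4,3,6)$. Under truthful reports the main sequence is $(1,5)$, with $w_1=1$ and $w_5=4$. Agent $5$ is selected and agent $1$ receives $3$.

If agent $1$ does not invite agent $4$, the main sequence becomes $(1,3,5)$ and agent $1$ is selected, with expected utility $1$. If instead agent $4$ does not invite agent $5$, it also becomes $(1,3,5)$, but now agent $3$ is selected. So even an agent outside the main sequence can change the allocation.
\end{example}

\subsection{Without the Critical Sequence}
For a participant $i$, let $Z_i=\{z\in N\cup\{\bot\} : i\in R_z\}$ be the set of deletions that she survives. Define her \emph{resale price} as
\begin{equation}\label{eq:b}
b_i=\min_{z\in Z_i}\ \max_{a\in R_z\setminus\{i\}}v_a' .
\end{equation}
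This is well defined because $\bot\in Z_i$ and $d\in R_z$. In Example~\ref{ex}, we have $Z_1=\{2,3,4,5,\bot\}$ whatever agent $1$ reports. Her price is $b_1=4$ under truthful reports, and it falls to $1$ when she does not invite agent $4$.

We need two lemmas, each about a single report profile. The first is routine and is proved in Appendix~\ref{app:order}. The second connects~\eqref{eq:b} to the mechanism.

\begin{lemma}\label{lem:order}
The critical sequence of $i_k$ is $(i_1,\dots,i_k)$, and $w_{i_1}\le w_{i_2}\le\dots\le w_{i_{m+1}}$.
\end{lemma}

\begin{lemma}\label{lem:price}
Let $i$ be a participant. If $i=i_k$, then $\max\{v_i',b_i\}=w_{i_{k+1}}\ge w_i$. If $i$ is not in the main sequence, then $\max\{v_i',b_i\}\le w_i$.
\end{lemma}

\begin{proof}
Every $z\in Z_i$ has $i\in R_z$, so putting $i$ back into the inner maximum of~\eqref{eq:b} gives
\[
\max\{v_i',b_i\}=\min_{z\in Z_i}w_z .
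\]
If $z$ is not in the main sequence, then $j\in R_z$, so $w_z$ takes its largest possible value $v_j'$. With $z=i$, this proves the second claim. If $i=i_k$, then by Lemma~\ref{lem:order} the set $Z_i$ consists of $i_{k+1},\dots,i_m$ and all $z$ outside the main sequence. By the same lemma, the minimum is attained at $z=i_{k+1}$ and is at least $w_i$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{zzz22}}]\label{thm:main}
In the model of Section~\ref{sec:model}, with any tie-breaking rule, the PEV-based Diffusion Mechanism is individually rational, incentive compatible and weakly budget balanced.
\end{theorem}

\begin{proof}
\textbf{Individual Rationality and Incentive Compatibility.}
Fix an agent $i$ and the reports of the others. A simple path from $s$ to $i$ uses none of her invitations. Hence her report does not affect whether she participates, and we may assume that she does. For the same reason, it affects neither $Z_i$ nor her own critical sequence. Each $R_z$ grows with $r_i'$, so by~\eqref{eq:b}
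\[
b_i\le b_i^*,
\]
where $b_i^*$ is her resale price under the truthful report.

If $y$ is critical for $i$, then a path from $s$ that avoids $y$ also avoids $i$. So her report does not affect $w_y$, and in particular it does not affect $w_i$. Call $i$ \emph{blocked} if $v_x'=w_y$ for some consecutive members $x,y$ of her own critical sequence. This condition is therefore also independent of her report. When $i=i_k$, Lemma~\ref{lem:order} shows that it means exactly $t<k$. Thus a blocked agent has utility $0$ under every report, and we may assume that $i$ is not blocked.

Now if $i=i_k$, then $t\ge k$, and by Lemma~\ref{lem:price} the test $v_i'=w_{i_{k+1}}$ holds exactly when $v_i'\ge b_i$. If it fails, then $w_{i_{k+1}}=b_i$. Since the delivered quality follows her true distribution, her expected utility under any report and any choice of $j$ is
\begin{equation}\label{eq:menu}
\begin{cases}
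0 & \text{if $i$ is not in the main sequence},\\
v_i-w_i & \text{if she is in it and } v_i'\ge b_i,\\
b_i-w_i & \text{if she is in it and } v_i'<b_i .
\end{cases}
\end{equation}
Put $g=\max\{v_i,b_i^*\}-w_i$, which does not depend on her report. Every entry of~\eqref{eq:menu} is at most $\max\{0,g\}$. Under the truthful report, \eqref{eq:menu} equals $g$ if she is in the main sequence and $0$ otherwise. By Lemma~\ref{lem:price}, $g\ge0$ in the first case and $g\le0$ in the second. So the truthful report gives exactly $\max\{0,g\}$, and the mechanism is \textbf{IR} and \textbf{IC}.

\smallskip
\noindent\textbf{Weak Budget Balance.}
If $j=d$, the requester gets $0$. Otherwise the payoffs telescope to $q-w_{i_1}$, and she gets $w_{i_1}\ge0$. Hence the mechanism is \textbf{WBB}.
\end{proof}

Notice that the proof also gives the truthful utility of a participant who is not blocked in closed form, as $\max\{v_i,b_i^*,w_i\}-w_i$. This quantity does not depend on how ties are broken. Notice also that for $Q=\{q\}$ the mechanism is the version of IDM in~\cite{zzz22}. Theorem~1 of that paper, which is quoted from~\cite{li17}, thus follows as a special case.

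\section{Conclusion}\label{sec:conclusion}
We have given a short proof of the main theorem on the PEV-based Diffusion Mechanism. The price at which an agent passes the task on is a minimum, over a fixed set of deletions, of the best remaining value of another agent. This makes the incentive to invite immediate and reduces the rest to a choice among three numbers. It would be interesting to know whether formulas of this kind can also shorten the analysis of diffusion mechanisms for several tasks or items.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
\begin{proof}
Let $j$ be any participant, and list her critical agents $i_1,\dots,i_m$ along a simple path $P$ from $s$ to $j$. If $l<k$ and some path from $s$ to $i_k$ avoided $i_l$, then continuing along $P$ would reach $j$ without $i_l$, which is impossible. So $i_1,\dots,i_k$ are critical for $i_k$. Conversely, an agent who is critical for $i_k$ is critical for $j$ and lies on $P$ no later than $i_k$. Hence the critical agents of $i_k$ are exactly $i_1,\dots,i_k$. In particular, $l\le k$ holds if and only if $i_l$ is critical for $i_k$, so the order does not depend on $P$.

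Finally, a path from $s$ that avoids $i_k$ also avoids $i_{k+1}$. Therefore $R_{i_k}\subseteq R_{i_{k+1}}$ and $w_{i_k}\le w_{i_{k+1}}$.
\end{proof}

\end{document}
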